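# Exact LP Bounds for Light Dominating Sets and Unique Games Hardness of the Spanning Star Forest Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spanning star forest partitions the vertices of a graph into stars, and its value is the total weight of the leaves. In a graph of total node weight $W$, the optimum is $W-\gamma$, where $\gamma$ is the minimum weight of a dominating set. Chen et al. approximated both quantities by rounding the dominating set LP, whose value we denote by $\gamma_f$. We study how far their results can be improved.

For every $0<\beta\le 10^{-7}$, we show that the least $\rho$ such that $\gamma\le\beta W+\rho\gamma_f$ holds in all node-weighted graphs is exactly $\max_{k\in\mathbb N}k(1-\beta-\beta^{1/k})$. Our hardness results assume the Unique Games Conjecture. For small fixed $\epsilon$ and graphs with $\gamma\le\epsilon W$, the threshold between polynomial time and NP-hardness lies at weight
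$$\Big(\ln\tfrac1\epsilon+1-\sqrt{2\epsilon}\,\ln\tfrac1\epsilon\pm O(\sqrt\epsilon)\Big)\,\epsilon W .$$
Thus the dominating set guarantee of Chen et al. is optimal, including its additive constant. Under the same conjecture, spanning star forest is NP-hard to approximate within $0.877$ on node-weighted graphs and, under randomized reductions, within $47/48$ on unweighted graphs.

## 1 Introduction

A *star* consists of a *center* and a possibly empty set of *leaves*, each joined to the center. The spanning star forest problem asks for a partition of a graph into stars with as many leaves as possible. When the nodes have weights, we maximize the weight of the leaves. A set of vertices can serve as the centers exactly when it is a dominating set, so the two problems have complementary objectives.

Nguyen et al. [15] gave a $0.6$-approximation for unweighted graphs. Chen, Engelberg, Nguyen, Raghavendra, Rudra and Singh [7] obtained $0.71$, and Athanassopoulos et al. [2] later obtained a factor above $0.803$. For node-weighted graphs, Chen et al. gave a $0.64$-approximation and ruled out any factor above $31/32$ unless P = NP. The strongest published hardness factors that we know are $13/14$ for node weights, due to Chakrabarty and Goel [6], and $259/260$ for unweighted graphs [15].

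The main tool in [7] is a nonlinear rounding of the dominating set LP. Its performance depends on the ratio $\epsilon=\gamma_f/W$ between the LP value and the total weight. It finds a dominating set of weight at most
$$\Big(\ln\tfrac1\epsilon+1+2\epsilon\ln\tfrac1\epsilon\Big)\gamma_f. \tag{1}$$
The closest lower bound is the $\ln\Delta-O(\ln\ln\Delta)$ hardness for graphs of maximum degree $\Delta$, which Chlebík and Chlebíková [8] derived from work of Trevisan [17]. It shows that the leading term of (1) is right, but it leaves an unbounded additive gap.

### 1.1 Our Results and Techniques

First, we determine the exact strength of the LP when its value is a small fraction of the total weight. The analysis in [7] gives $\gamma\le\beta W+\ln(1/\beta)\gamma_f$. We show that for $0<\beta\le10^{-7}$ the best coefficient of $\gamma_f$ is
$$\rho(\beta)=\max_{k=1,2,\dots}k\big(1-\beta-\beta^{1/k}\big).$$
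This gives the worst-case value of $\gamma/W$ subject to $\gamma_f\le\epsilon W$, for every $0<\epsilon\le10^{-9}$. These results are unconditional. We have not optimized the two cutoffs.

Second, assuming the Unique Games Conjecture (UGC), we show that the constant $1$ in (1) cannot be lowered in polynomial time unless P = NP. We also identify the next term, $-\sqrt{2\epsilon}\ln\frac1\epsilon$, with an algorithm and a hardness result that differ by $O(\sqrt\epsilon)$ for small fixed $\epsilon$.

Finally, again assuming the UGC, we improve the hardness factor $13/14$ to $0.877$, and the factor $259/260$ to $47/48$. The latter reduction is randomized. A proof of the UGC has been announced in [16]. We use only the statement of the conjecture, so that proof would remove the assumption throughout.

The difficulty in the exact bound is as follows. Let $y$ be a fractional dominating set. Choosing each vertex $u$ with probability $\min\{1,\beta+\rho(\beta)y_u\}$ leaves every vertex undominated with probability at most $\beta$. But this already uses the whole budget, and the repair may cost another $\beta W$. We remove the extra term by using the symmetry of adjacency. A vertex with a light neighbor is cheap to repair. At a vertex with no light neighbor, the undominated weight in the neighborhood falls in large steps, and a greedy algorithm gains from these steps enough to pay for the repair.

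Several ingredients come from earlier work. Affine rounding probabilities, and the two-layer covering instances behind our examples, appear in the work of Ageev and Sviridenko [1] on facility location. Our analysis combines Chvátal's charging argument [9] with a rising price, as in Feldman's distorted greedy method [10]. The starting point of our reductions, Lemma 6, is a variant of the pairwise independence test of Austrin and Mossel [4], used without folding as by Austrin and Håstad [3]. For unweighted graphs we use random sparsification, as in [17], and a first moment bound of the kind used by Bollobás [5] for random regular graphs.

## 2 Preliminaries

Graphs are simple and undirected. Each vertex $v$ has a weight $w_v\ge0$, and $W=\sum_v w_v>0$. We write $N[v]$ for the set consisting of $v$ and its neighbors. The minimum weight of a dominating set is $\gamma(G)$, and $\gamma_f(G)$ is the value of the linear program
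$$\min\ \sum_u w_uy_u\qquad\text{s.t.}\qquad \sum_{u\in N[v]}y_u\ge1,\quad 0\le y_v\le 1\qquad\forall v .$$
The optimal spanning star forest has value $OPT(G)=W-\gamma(G)$. Substituting $x_u=1-y_u$ gives the relaxation used in [7], whose value is $W-\gamma_f(G)$.

The trapezoid rule for the convex function $e^{-t}$ gives, for $t\ge0$,
$$1-e^{-t}\le t\cdot\frac{1+e^{-t}}2,\qquad\text{or equivalently}\qquad 1-e^{-t}\le\frac{2t}{2+t}. \tag{2}$$

For $0<\beta<1$, put $L=\ln(1/\beta)$. The maximum defining $\rho(\beta)$ exists, because its $k$-th term is at most $L-k\beta$.

**Lemma 1.** $L(1-\sqrt{2\beta})-\beta\ \le\ \rho(\beta)\ \le\ L(1-\sqrt{2\beta}+\beta/2)$.

*Proof.* With $t=L/k$, the $k$-th term equals $L(1-e^{-t}-\beta)/t$. By (2), it is at most
$$L\Big(1+\frac\beta2-\frac t{2+t}-\frac{\beta(2+t)}{2t}\Big).$$
The upper bound follows by applying the AM-GM inequality to the last two fractions. Since $1-e^{-t}\ge t-t^2/2$, the $k$-th term is at least $L-L^2/(2k)-k\beta$. Taking $k=\lceil L/\sqrt{2\beta}\rceil$ gives the lower bound. ∎

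## 3 An LP-Based Algorithm for Weighted Dominating Set

Throughout this section, fix $0<\beta\le10^{-7}$ and an optimal LP solution $y$. Put
$$\rho=\rho(\beta),\qquad \eta=\frac1{60L},\qquad \Lambda=\frac\rho{1-\eta}.$$
In this range $L>16$ and $L\sqrt{2\beta}+\beta<0.0073<1/120$. Lemma 1 therefore gives
$$\rho\ge L(1-\eta/2),\qquad \Lambda\ge L. \tag{3}$$

We first transform the LP solution. For $b\ge0$, let $\tau(b)=-\ln(1-\beta-\rho b)$, with $\tau(b)=\infty$ when $\beta+\rho b\ge1$. Define
$$t_u=\min\{\tau(y_u),\ \Lambda y_u,\ L\},\qquad z_u=t_u/L.$$

**Lemma 2.** *The vector $z$ is feasible for the LP.*

*Proof.* Fix $v$. We must show that $\sum_{u\in N[v]}t_u\ge L$, so we may assume that no term equals $L$. Suppose that $j$ of the terms have $t_u=\tau(y_u)$, and let $\sigma$ be the sum of their values $y_u$. The other terms contribute at least $\Lambda\max\{0,1-\sigma\}$. If $j=0$, we are done by (3).

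Otherwise, since $\tau$ is convex and nondecreasing, the whole sum is at least $F(\min\{\sigma,1\})$, where
$$F(s)=j\,\tau(s/j)+\Lambda(1-s).$$
Let $s$ minimize $F$ on $[0,1]$. The definition of $\rho$ gives $1-\beta-\rho/j\le\beta^{1/j}$, so $F(1)\ge L$. This settles the case $s=1$.

If $s<1$, then $F'(s)\ge0$. With $b=s/j$, this says that $\rho e^{\tau(b)}\ge\Lambda$, that is, $e^{-\tau(b)}\le1-\eta$. By (2) and (3),
$$\rho b\le1-e^{-\tau(b)}\le\tau(b)(1-\eta/2)\le\tau(b)\rho/L .$$
Hence $\tau(b)\ge Lb$, and $F(s)\ge Ls+\Lambda(1-s)\ge L$. ∎

Next we give each vertex a *penalty* $r_u$ and a *threshold* $T_u$:
$$m_u=\min_{v\in N[u]}w_v,\qquad r_u=\min\{w_u,2m_u\},$$
$$\hat w_u=\begin{cases}w_u+z_ur_u/60&\text{if }z_u\le1/4,\\ w_u&\text{otherwise,}\end{cases}\qquad T_u(\varphi)=\min\{w_u,\ \hat w_u\varphi^{z_u}\}.$$

> **PRICING-ALG.**
> 1. Start with $D=\emptyset$. At any moment, let $R_u$ be the total penalty of the vertices in $N[u]$ that $D$ does not dominate.
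> 2. Raise $\varphi$ continuously from $\beta$ to $1$.
> 3. Whenever some $u\notin D$ satisfies $\varphi R_u\ge T_u(\varphi)$, add $u$ to $D$. Add such vertices one at a time, updating the values $R_u$ after each addition.

We refer to $\varphi$ as the time, and write $R_u(\varphi)$ for the value of $R_u$ after all additions at time $\varphi$. The analysis uses three properties.

- **(a)** If $u$ is added at time $\varphi$, the newly dominated vertices have total penalty at least $T_u(\varphi)/\varphi$.
- **(b)** We always have $R_u(\varphi)\le\hat w_u\varphi^{z_u-1}$. Indeed, either $u$ fails the test in Step 3, or $u\in D$ and $R_u(\varphi)=0$.
- **(c)** If $\varphi r_v\ge m_v$, then $v$ is dominated by time $\varphi$. Otherwise the lightest vertex of $N[v]$ would pass the test.

Since $r_v\ge m_v$, property (c) shows that the final set $D$ is dominating. The next lemma shows that (b) cannot be tight for long.

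**Lemma 3.** *If $z_u\le1/4$, then*
$$\int_{1/2}^1\big(\hat w_u\varphi^{z_u-1}-R_u(\varphi)\big)\,d\varphi\ \ge\ \frac{r_u}{60}.$$

*Proof.* We drop the subscript $u$. By (b), the integrand is nonnegative, so we may assume that $m>0$. By (c), a vertex $v\in N[u]$ that is not dominated by time $1/2$ has $r_v<2m_v$, and hence $r_v=w_v\ge m$. The set of undominated vertices only shrinks. Therefore any two distinct values of $R$ on $[1/2,1]$ differ by at least $m$.

Substitute $x=\hat w\varphi^{z-1}$, and regard $R$ as a function of $x$. Then $R\le x$ and $|dx/d\varphi|\le4\hat w$. Since $2^{3/4}>5/3$, the range of $x$ contains $(\hat w,5\hat w/3]$. Cut this interval into $n=\lceil2\hat w/(3m)\rceil$ pieces of equal length $h$. As $m\le\hat w$, we have $n\le5\hat w/(3m)$, and so $2m/5\le h\le m$.

We claim that $\int(x-R)\,dx\ge h^2/2$ over each piece $(a,a+h]$. At most one value of $R$ lies in $(a,a+h]$. If there is none, then $R\le a$ on the piece and the claim follows. If there is one, call it $b$. Then $R\le b$ on the piece, and $R\le b-h$ wherever $x<b$. The integral is thus at least
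$$\int_a^{a+h}(x-b)\,dx+h(b-a)=\frac{h^2}2 .$$

Summing over the pieces, the integral in the lemma is at least
$$\frac1{4\hat w}\cdot\frac{nh^2}2=\frac h{12}\ge\frac m{30}\ge\frac r{60}.\qquad∎$$

**Lemma 4.** *The output of PRICING-ALG satisfies* $w(D)\le\sum_u\big(\beta r_u+w_u-\hat w_u\beta^{z_u}\big)$.

*Proof.* Let $\varphi_v$ be the time at which $v$ becomes dominated. If $u$ is added at time $\theta_u$, put $d_u=w_u-T_u(\theta_u)\ge0$. If $u$ is never added, put $d_u=0$. By (a),
$$w(D)\le\sum_v\varphi_vr_v+\sum_ud_u .$$
By Lemma 2,
$$\sum_v(\varphi_v-\beta)r_v\le\sum_uz_u\sum_{v\in N[u]}(\varphi_v-\beta)r_v=\sum_uz_u\int_\beta^1R_u(\varphi)\,d\varphi .$$
It therefore suffices to prove, for every $u$, that
$$z_u\int_\beta^1R_u(\varphi)\,d\varphi+d_u\le w_u-\hat w_u\beta^{z_u}. \tag{4}$$

Suppose that $d_u>0$. Then $d_u=w_u-\hat w_u\theta_u^{z_u}$, and $R_u$ vanishes from time $\theta_u$ on. By (b), the first term of (4) is at most $\hat w_u(\theta_u^{z_u}-\beta^{z_u})$, which gives (4).

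Suppose that $d_u=0$. By (b), the first term is at most $\hat w_u(1-\beta^{z_u})$. If $z_u>1/4$, then $\hat w_u=w_u$ and we are done. If $z_u\le1/4$, Lemma 3 lowers this bound by $z_ur_u/60=\hat w_u-w_u$, which again gives (4). ∎

**Lemma 5.** *For every vertex $u$,* $\ \beta r_u+w_u-\hat w_u\beta^{z_u}\le(\beta+\rho y_u)w_u$.

*Proof.* Drop the subscript. Let $\chi=1$ if $z\le1/4$, and $\chi=0$ otherwise. Since $\beta^z=e^{-t}$ and $z/60=\eta t$, the left side equals
$$w(1-e^{-t})+r\big(\beta-\chi\eta te^{-t}\big).$$
This is affine in $r\in[0,w]$, so we check the two endpoints. For $r=0$, the claim follows from $t\le\tau(y)$.

For $r=w$, we need $1-e^{-t}-\chi\eta te^{-t}\le\rho y$. By (2), the left side is at most
$$t\Big(\tfrac12+e^{-t}\big(\tfrac12-\chi\eta\big)\Big).$$
If $\chi=1$, this is at most $(1-\eta)t$. If $\chi=0$, then $t>L/4>4$, and the same bound holds. Finally, $(1-\eta)t\le(1-\eta)\Lambda y=\rho y$. ∎

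**Theorem 1.** *Let $0<\beta\le10^{-7}$. Every node-weighted graph satisfies*
$$\gamma\le\beta W+\rho(\beta)\gamma_f .$$
*For fixed rational $\beta$ in this range and fixed $\xi\in(0,1)$, a dominating set of weight at most $(\beta W+\rho(\beta)\gamma_f)/(1-\xi)$ can be found in deterministic polynomial time.*

*Proof.* The inequality follows from Lemmas 4 and 5.

For the algorithm, replace each $T_u$ in Step 3 by a right-continuous step function that lies between $(1-\xi)T_u$ and $T_u$ and has rational values and breakpoints. Since $z_u\le1$, it is enough to use $O(L/\xi)$ geometrically spaced steps. Each event time is then found by solving linear equations. Properties (b) and (c) still hold. In (a), we lose at most $\xi w_u$ from $T_u$ for each $u\in D$. The proof of Lemma 4 now bounds $(1-\xi)w(D)$ in place of $w(D)$. ∎

Some restriction on $\beta$ is necessary. The 4-cycle considered in [7] has $\gamma=2$ and $\gamma_f=4/3$. For $\beta=1/4$ it requires a coefficient of at least $3/4$, whereas $\rho(1/4)<0.58$ by Lemma 1.

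## 4 A Matching Integrality Gap

A *$k$-system* $H=(X,\mathcal E)$ consists of a finite set $X$ and a nonempty multiset $\mathcal E$ of $k$-tuples over $X$. Each tuple has $k$ *slots*. Let $\nu(x)$ be the fraction of all slots that are occupied by $x$. For $f:X\to[0,1]$, define
$$\Pi(f)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\ \prod_{i=1}^kf(e_i).$$

For $0<\lambda<1$, build a graph $G(H,\lambda)$ of total weight $1$ as follows.

- Each $x\in X$ is a vertex of weight $\lambda\nu(x)$.
- Each tuple is a vertex of weight $(1-\lambda)/|\mathcal E|$, adjacent to its entries.
- A root of weight $0$ is adjacent to all of $X$.

Once we have chosen the root and a set $S\subseteq X$, the only undominated vertices are the tuples that miss $S$, and each of them must be chosen itself. Hence
$$\gamma(G(H,\lambda))=\min_{S\subseteq X}\ \big[\lambda\nu(S)+(1-\lambda)\Pi(1_{X\setminus S})\big]. \tag{5}$$
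We will compare this with
$$\psi_k(\lambda)=\min_{0\le q\le1}\ \big[\lambda(1-q)+(1-\lambda)q^k\big].$$
By convexity, the minimum is attained at any $q\in[0,1]$ that satisfies
$$\lambda=(1-\lambda)kq^{k-1}. \tag{6}$$

**Theorem 2.** *Let $0<\beta<1$ and $\rho\ge0$. If $\gamma\le\beta W+\rho\gamma_f$ in every node-weighted graph, then $\rho\ge\rho(\beta)$.*

*Proof.* Fix $k$, put $q=\beta^{1/k}$, and choose $\lambda$ to satisfy (6). Let $H$ consist of all $k$-tuples over an $n$-element set. Then $\Pi(1_{X\setminus S})=(1-\nu(S))^k$, so (5) gives
$$\gamma(G(H,\lambda))\ge\psi_k(\lambda)=\beta+\lambda(1-\beta-q).$$
Put $y=1/k$ on $X$, and $y=1$ on the root and on the tuples with a repeated entry. With $y=0$ elsewhere, this is feasible, so $\gamma_f\le\lambda/k+k^2/n$. Letting $n\to\infty$ yields $\lambda(1-\beta-q)\le\rho\lambda/k$. Thus $\rho\ge k(1-\beta-\beta^{1/k})$ for every $k$. ∎

### 4.1 Application to the Spanning Star Forest LP

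Lemma 1 of [7] converts an LP solution of value $aW$ into a star forest of value $a(1-a)^{1/a-1}W$. The best possible guarantee of this kind is $(1-g(1-a))W$, where
$$g(\epsilon)=\sup\{\gamma(G)/W:\ \gamma_f(G)\le\epsilon W\}.$$
We can now determine it when $a$ is close to $1$.

**Theorem 3.** *For $0<\epsilon\le10^{-9}$,*
$$g(\epsilon)=\min_{0<\beta\le10^{-7}}\big(\beta+\rho(\beta)\epsilon\big).$$

*Proof.* By Theorem 1, every term on the right is at least $g(\epsilon)$. Taking $\beta=\epsilon$ also shows that $g(\epsilon)\le\epsilon(1+\ln\frac1\epsilon)<10^{-7}$.

The function $g$ is nondecreasing on $[0,1]$. It is concave, because we can rescale the weights of two graphs and take their disjoint union. So $g$ has a supporting line $s\mapsto\beta+\rho s$ at $\epsilon$, with $\rho\ge0$ and $0\le\beta\le g(\epsilon)$. Every graph then satisfies $\gamma\le\beta W+\rho\gamma_f$.

If $\beta=0$, Theorem 2 would give $\rho\ge\rho(\beta')$ for all $\beta'\in(0,1)$, contrary to Lemma 1. Hence $0<\beta<10^{-7}$, and Theorem 2 gives $g(\epsilon)=\beta+\rho\epsilon\ge\beta+\rho(\beta)\epsilon$. ∎

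## 5 Hardness of Approximation

A *unique game* is a bipartite multigraph with sides $A$ and $B$, together with a permutation $\pi_e$ of $[n]$ for each edge $e$. A labeling $\sigma:A\cup B\to[n]$ satisfies $e=(a,b)$ if $\sigma(a)=\pi_e(\sigma(b))$. The value of the game is the largest fraction of edges that a labeling satisfies.

The UGC [11] states that for every $\zeta>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We may assume that all vertices of $A$ have the same degree [13].

Give $\{0,1\}^n$ the product measure in which each bit equals $1$ with probability $p$. For $f:\{0,1\}^n\to[0,1]$, let $\hat f$ denote its coefficients in the corresponding orthonormal Fourier basis, and put
$$\mathrm{Inf}_j^{\le d}(f)=\sum_{S\ni j,\ |S|\le d}\hat f(S)^2 .$$
Each of these influences is convex in $f$ and at most $1$, and their sum over $j$ is at most $d$. We use the following special case of a theorem of Mossel.

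**Theorem 4 ([14]; see [4, Theorem 2.5]).** *Let $\mu$ be a pairwise independent distribution on $\{0,1\}^k$ with full support, in which each bit has mean $p$. For every $\delta>0$ there are $d,\kappa>0$, independent of $n$, with the following property. Draw $\omega^1,\dots,\omega^k\in\{0,1\}^n$ by sampling $(\omega^1_j,\dots,\omega^k_j)$ from $\mu$, independently for each $j$. If $f:\{0,1\}^n\to[0,1]$ has $\mathrm{Inf}^{\le d}_j(f)<\kappa$ for all $j$, then*
$$\Big|\mathbb E\prod_{i=1}^kf(\omega^i)-(\mathbb Ef)^k\Big|\le\delta .$$

All three of our reductions start from the next lemma. Its decoding argument is the standard one from [12]. We write $\nu_a(f)$ for the mean of $f$ under a measure $\nu_a$.

**Lemma 6.** *Assume the UGC. For every $k\ge3$ and $\delta>0$, it is NP-hard to distinguish the following cases for a $k$-system $H$.*

- *Yes: some $S\subseteq X$ with $\nu(S)=\frac1{k-1}$ meets all but at most a $\delta$ fraction of the tuples.*
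- *No: there are probability measures $(\nu_a)_{a\in A}$ on $X$, with average $\nu$, such that $|\Pi(f)-\mathbb E_a[\nu_a(f)^k]|\le\delta$ for every $f:X\to[0,1]$.*

*Proof.* We may take $\delta<1$ rational. Put $p=1/(k-1)$. Let $\mu_0$ give probability $p^2$ to the all-ones vector in $\{0,1\}^k$, and probability $p-p^2$ to each unit vector. These probabilities sum to $kp-(k-1)p^2=1$. The bits have mean $p$, are pairwise independent, and are never all zero. Let $\mu$ sample from $\mu_0$ with probability $1-\delta/2$, and otherwise sample independent bits of mean $p$. Take $d,\kappa$ from Theorem 4 for $\mu$ and error $\delta/2$. Choose $\zeta>0$ with $k\zeta\le\delta/2$ and $4d\zeta/\kappa^2\le\delta/2$.

Given a unique game, let $X=B\times\{0,1\}^n$, and generate a random tuple as follows.

- Choose a uniform $a\in A$, and $k$ independent uniform edges $e_i=(a,b_i)$ at $a$.
- Draw $\omega^1,\dots,\omega^k$ as in Theorem 4.
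- Let the $i$-th entry be $(b_i,\omega^i\circ\pi_{e_i})$, where $(\omega\circ\pi)_j=\omega_{\pi(j)}$.

The probabilities have a polynomially bounded common denominator, so this distribution is uniform on a multiset $\mathcal E$ of polynomial size. Let $\nu_a$ be the distribution of an entry given $a$. The average of these measures is $\nu$.

**Completeness:** Let $\sigma$ satisfy at least a $1-\zeta$ fraction of the edges, and put $S=\{(b,\omega):\omega_{\sigma(b)}=1\}$. Then $\nu(S)=p$. If all $k$ edges are satisfied, the tuple misses $S$ only when $\omega^i_{\sigma(a)}=0$ for every $i$. So it misses $S$ with probability at most $k\zeta+\delta/2\le\delta$.

**Soundness:** Suppose that the game has value at most $\zeta$, and fix $f$. Put $f_b=f(b,\cdot)$ and $f_a(\omega)=\mathbb E_{e=(a,b)}f_b(\omega\circ\pi_e)$. Then
$$\Pi(f)=\mathbb E_a\,\mathbb E\prod_if_a(\omega^i),\qquad \mathbb Ef_a=\nu_a(f).$$
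Call $a$ *bad* if $\mathrm{Inf}_j^{\le d}(f_a)\ge\kappa$ for some $j$, and label each bad $a$ with such a $j$. By convexity, at least a $\kappa/2$ fraction of the edges $e=(a,b)$ at a bad vertex have $\mathrm{Inf}^{\le d}_{\pi_e^{-1}(j)}(f_b)\ge\kappa/2$.

Each $f_b$ has at most $2d/\kappa$ coordinates with influence at least $\kappa/2$. Label $b$ with a random such coordinate, if there is one, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[a\text{ is bad}]\cdot\kappa^2/(4d)$. Hence at most a $\delta/2$ fraction of $A$ is bad. Applying Theorem 4 to the other vertices of $A$ completes the proof. ∎

In the No case, Jensen's inequality gives $\Pi(f)\ge\nu(f)^k-\delta$. Together with (5), this shows that under the UGC, for all fixed $k\ge3$, rational $\lambda\in(0,1)$ and $\delta>0$, it is NP-hard to distinguish
$$\gamma(G(H,\lambda))\le\frac\lambda{k-1}+\delta\qquad\text{from}\qquad\gamma(G(H,\lambda))\ge\psi_k(\lambda)-\delta. \tag{7}$$

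### 5.1 The Weighted Dominating Set Problem

**Theorem 5.** *Fix a sufficiently small rational $\epsilon>0$, and put $\ell=\ln\frac1\epsilon$ and $\Phi=\ell+1-\sqrt{2\epsilon}\,\ell$.*

1. *Given a node-weighted graph with $\gamma_f\le\epsilon W$, and in particular one with $\gamma\le\epsilon W$, a dominating set of weight at most $(\Phi+\epsilon\ell)\,\epsilon W$ can be found in polynomial time.*
2. *Assuming the UGC, it is NP-hard to distinguish node-weighted graphs with $\gamma\le\epsilon W$ from those with $\gamma>(\Phi-2\sqrt\epsilon)\,\epsilon W$.*

*Proof.* Lemma 1 gives $1+\rho(\epsilon)\le\Phi+\epsilon\ell/2$. Part 1 follows from Theorem 1 with $\beta=\epsilon$ and a small enough $\xi$.

For part 2, put $j=\lceil\ell/\sqrt{2\epsilon}\rceil$, $k=j+1$ and $\lambda=j\epsilon$. As $\epsilon\to0$, we have $\lambda=\ell\sqrt{\epsilon/2}+O(\epsilon)$. The solution of (6) is $q=e^{-\Gamma/j}$, where
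$$\Gamma=\ln\frac{k(1-\lambda)}\lambda=\ell+\ln\frac kj+\ln(1-\lambda)=\ell-\ell\sqrt{\epsilon/2}+o(\sqrt\epsilon).$$
By (6), $\psi_k(\lambda)=\lambda(1-q)+\lambda q/k$. Therefore
$$\frac{\psi_k(\lambda)}\epsilon=\frac jk\big(1+j(1-q)\big)\ge\Big(1-\frac1k\Big)\Big(1+\Gamma-\frac{\Gamma^2}{2j}\Big).$$
Since $\Gamma^2/(2j)=\ell\sqrt{\epsilon/2}+o(\sqrt\epsilon)$, the last factor is $\Phi+o(\sqrt\epsilon)$. Also, $\Phi/k=(1+o(1))\sqrt{2\epsilon}$. Hence
$$\psi_k(\lambda)/\epsilon\ \ge\ \Phi-(\sqrt2+o(1))\sqrt\epsilon\ >\ \Phi-2\sqrt\epsilon$$
for small $\epsilon$.

Now apply (7) with $\lambda-j\delta$ in place of $\lambda$. The first bound in (7) becomes $\epsilon$. By the continuity of $\psi_k$, the second exceeds $(\Phi-2\sqrt\epsilon)\epsilon$ when the rational $\delta$ is small enough. ∎

In particular, consider a guarantee of the form $(\ln(W/\gamma_f)+C)\gamma_f$ or $(\ln(W/\gamma)+C)\gamma$ with $C<1$. For small $\epsilon$, it gives weight at most $(\ell+C)\epsilon W<(\Phi-2\sqrt\epsilon)\epsilon W$ whenever $\gamma\le\epsilon W$. Under the UGC, achieving such a guarantee is therefore NP-hard.

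### 5.2 The Node-Weighted Spanning Star Forest Problem

**Theorem 6.** *Assuming the UGC, approximating node-weighted spanning star forest within $0.877$ is NP-hard.*

*Proof.* Take $k=5$ and $q=0.66$, and define $\lambda$ by (6), so that $\lambda=5q^4(1-\lambda)$. In the first case of (7),
$$OPT\ge1-\lambda/4-\delta=(1-\lambda)\big(1+\tfrac{15}4q^4\big)-\delta .$$
In the second case,
$$OPT\le\lambda q+(1-\lambda)(1-q^5)+\delta=(1-\lambda)(1+4q^5)+\delta .$$
We have $1+4q^5<1.50094$ and $1+\frac{15}4q^4>1.71155$. The ratio of these numbers is below $0.87695$, so a small enough $\delta$ proves the theorem. ∎

### 5.3 The Unweighted Spanning Star Forest Problem

Without weights, the numbers of vertices in the two layers must be comparable. We arrange this by splitting each element of $X$ at random into vertices of bounded degree.

**Theorem 7.** *Assume the UGC. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, unweighted spanning star forest has no polynomial time $\frac{47}{48}$-approximation.*

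*Proof.* Take a $6$-system from Lemma 6, and discard the elements that occupy no slot. Let $T=C|X|^2$, where the constant $C$ is a large multiple of $1000$. Replace each tuple by $24T$ copies, which changes neither $\nu$ nor $\Pi$. Write $4N$ for the resulting number of tuples, so that there are $24N$ slots. Build a graph on $5N+1$ vertices as follows.

- Independently for each $x\in X$, partition the slots occupied by $x$ uniformly at random into $N\nu(x)$ labeled *groups* of size $24$. Each of the $N$ groups is a vertex.
- Each tuple is a vertex, adjacent to the groups that contain its slots.
- A root is adjacent to all groups.

**Completeness:** Choose the root, all groups of elements of $S$, and all tuples that miss $S$. This is a dominating set of size at most $1+N/5+4\delta N$. Thus $OPT\ge(4.8-4\delta)N$.

**Soundness:** Put $p=0.301$. Call a set of groups a *cover* if every tuple is adjacent to one of them. A dominating set yields a cover that is no larger: drop the root, and replace each chosen tuple by an adjacent group. Supersets of covers are covers. So to prove $\gamma>pN$, it suffices to exclude covers of size exactly $pN$.

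Fix a set $Q$ of $pN$ group labels, and let $p_x$ be the fraction of the groups of $x$ that lie in $Q$. Mark the slots in these groups. The marked slots of $x$ form a uniformly random subset of density $p_x$. We get the same distribution by marking each slot of $x$ independently with probability $p_x$, and conditioning on the number of marks being equal to its mean. An integer mean of a binomial distribution is a mode. For each $x$, the conditioning event therefore has probability at least $1/(24N+1)$.

Let $s=3/4$ and $\alpha=1-s^5$. Under independent marking, let $Y_e$ be the number of marked slots of the tuple $e$. These variables are independent. The conditioning forces $\sum_eY_e=24pN$, so
$$\Pr[Q\text{ is a cover}]\le(24N+1)^{|X|}\,\alpha^{-24pN}\prod_e\mathbb E\big[\alpha^{Y_e}1_{Y_e\ge1}\big]. \tag{8}$$

Put $f(x)=1-p_x$. The factor for $e$ in (8) equals
$$\prod_{i=1}^6\big(\alpha+s^5f(e_i)\big)-\prod_{i=1}^6f(e_i).$$
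Apply the No case of Lemma 6 to both $\alpha+s^5f$ and $f$. It shows that the average of these factors is at most
$$\max_{0\le u\le1}\big[(\alpha+s^5u)^6-u^6\big]+2\delta .$$
By convexity of the sixth power,
$$(\alpha+s^5u)^6=\Big((1-s^6)\frac\alpha{1-s^6}+s^6\,\frac us\Big)^6\le K+u^6,\qquad\text{where }K=\frac{\alpha^6}{(1-s^6)^5}.$$
The AM-GM inequality now bounds the product in (8) by $(K+2\delta)^{4N}$.

There are at most $e^{h(p)N}$ choices of $Q$, where $h(p)=-p\ln p-(1-p)\ln(1-p)$. From $\alpha=781/1024$ and $1-s^6=3367/4096$, we get
$$h(p)<0.612,\qquad 24p\ln(1/\alpha)<1.958,\qquad 4\ln K<-2.581 .$$
These three bounds sum to $-0.011$. For small $\delta$, a cover of size $pN$ therefore exists with probability at most $(24N+1)^{|X|}e^{-0.01N}$. Since $N\ge C|X|^2$, this is below $1/3$ for large $C$.

Thus, in the No case, $OPT<4.699N+1$ with probability at least $2/3$. For small $\delta$ and large $C$, this is less than $\frac{47}{48}(4.8-4\delta)N$. A $\frac{47}{48}$-approximation would then distinguish the two cases of Lemma 6 with bounded error. ∎
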